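# MINIMUM SPANNING TREES IN DISCOUNTED PERIODIC LATTICES: DECIDABILITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an algorithm can tell if an infinite network with stationary data has a minimum-cost spanning tree (MST). The network is an integer lattice with periodic positive integer base costs, discounted by a fixed rational factor per unit of distance from the origin. We show that the existence of an MST is decidable on $\mathbb Z^2$. It is undecidable, and in fact $\Pi^0_2$-complete, on $\mathbb Z^d$ for every $d\ge3$ and on the double grid $\mathbb Z^2\times\{0,1\}$. The hard instances use three base costs and have at most one MST. On them, the layered greedy algorithm of Ryan, Smith, and Epelman converges in objective value at a geometric rate and locks in every edge after a computable constant delay. What cannot be decided is whether its limit is connected.

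**Key words.** minimum spanning trees, infinite graphs, periodic graphs, discounting, undecidability

**MSC codes.** 90C27, 90C35, 05C63, 03D35

## 1. Introduction.

An infinite graph with summable edge costs need not have a minimum spanning tree. Ryan, Smith, and Epelman [15] study this problem through their *layered greedy algorithm*, which computes MSTs of growing balls around a root. They prove that an MST exists if every edge lies in only finitely many cycles, and they ask for a broader characterization of existence. Their condition excludes grids, which are natural models for the network deployment problem that motivates them.

In infinite-horizon optimization, the basic finitely described instances have stationary data and a discount factor. For spanning trees, this means a lattice with periodic base costs, discounted layer by layer. Such an instance is a finite table of integers, which suggests two questions.

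(Q1) Can one decide from the table whether an MST exists?

(Q2) When an MST exists, is there a computable bound on how far it travels to join nodes near the root?

Our answer to (Q1) depends on the lattice. For every rational discount factor in $(0,1)$, existence is decidable on $\mathbb Z^2$, with ties in costs allowed (Theorem 5.7). On $\mathbb Z^d$ with $d\ge3$ it is $\Pi^0_2$-complete, that is, as hard as deciding whether a program halts on every input. The same holds on $\mathbb Z^2\times\{0,1\}$, so one level of overpasses already destroys decidability (Theorem 4.4). On these nonplanar lattices, no characterization of existence can be checked by an algorithm. Moreover, no single computable function gives the bound sought in (Q2), even asymptotically (Corollary 4.6).

The difficulty lies only in attaining the optimum. The optimal value can always be approximated at a geometric rate (Proposition 2.1). In the hard instances there is a single candidate for the MST, and membership of an edge in it is decided locally.

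**Related work.** The closest positive results are those of Orlin [14] and of Cohen and Megiddo [6]. They give polynomial algorithms for connectivity and for minimum *average*-cost spanning trees in periodic graphs, the latter authors in any dimension. Our results show that discounting changes the nature of the problem. Burr [5] proved undecidability for coloring problems on doubly periodic graphs. Coloring is already hard on finite graphs, whereas the finite MST problem is solved greedily. Existence of MSTs in countable metric spaces is studied in [10], and uniform spanning forests with layer-dependent exponential weights in [16]. We know of no earlier work on (Q1).

A threshold between two and three dimensions is also known for reachability in systems with piecewise constant derivatives [2]. Our planar analysis shares the idea of following successive turns of a spiral with [2, 3]. Here, however, the dynamics must be produced by optimizing undirected costs, and the question is whether *all* trajectories merge. We use a hardness theorem [8] for Conway's language Fractran [7] and a theorem on two-counter machines [9, 12]. Escape costs and ponds are borrowed from the theory of minimal spanning forests and invasion percolation [4, 13].

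**Organization of the paper.** Section 2 defines the problem. Section 3 restates existence as a merging property of a digraph. Section 4 proves undecidability, and Section 5 gives the planar algorithm. Section 6 concludes.

## 2. Stationary instances.

### 2.1. Basic definitions.

Throughout, $G$ is either the nearest-neighbor lattice $\mathbb Z^d$ with $d\ge2$, or the *double grid* induced on $\mathbb Z^2\times\{0,1\}\subset\mathbb Z^3$. For the double grid we set $d=2$. The root is the origin, and the *norm* $|x|$ is the $\ell_1$ norm, which equals the distance to the root.

Let $L_n=\{x:|x|\le n\}$, and let $G_n$ be the subgraph it induces. For $e=\{x,y\}$, put $\ell(e)=\min\{|x|,|y|\}$. A *ray* is a one-way infinite path, and a *bi-ray* is a two-way infinite path. In a spanning tree, any two nodes must be joined by a finite path.

In each of our graphs, the *shell* induced by the nodes of norm $n-1$ or $n$ is connected for every $n\ge1$. Consequently, every cut with two infinite sides contains infinitely many edges.

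### 2.2. Formal statement of the existence problem.

Fix a rational $\beta\in(0,1)$. A *stationary instance* consists of a period $P_0$ and positive integer *base costs* $w(e)$ that are invariant under translation by $P_0\mathbb Z^d$. The edge costs are
$$c(e)=w(e)\,\beta^{\ell(e)}.$$
They are summable, and they are discounted as in [15, Assumption 3(i)]. Let $c^\star$ be the infimum of $c(T)=\sum_{e\in T}c(e)$ over spanning trees $T$. The *existence problem on $G$* asks, given a stationary instance, whether this infimum is attained.

We write $K$ for the least positive integer with $\beta^Kw_{\max}<w_{\min}$, and we put
$$\epsilon_n=\sum_{\ell(e)\ge n}c(e)=O(n^{d-1}\beta^n).$$

### 2.3. Computing the optimal value.

The $n$-th iterate $T^n$ of the layered greedy algorithm is an MST of $G_n$, with ties broken arbitrarily.

**Proposition 2.1.** *Every stationary instance satisfies $|c(T^n)-c^\star|\le\epsilon_{n-1}$, whether or not it has an MST.*

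*Proof.* Extend $T^n$ by joining each node outside $L_n$ to a neighbor of smaller norm. This gives $c^\star\le c(T^n)+\epsilon_n$.

Conversely, let $T$ be any spanning tree. Each component of $T\cap G_n$ contains a node of norm $n$, so adding the outermost shell of $G_n$ makes $T\cap G_n$ connected. Hence $c(T^n)\le c(T)+\epsilon_{n-1}$. ∎

## 3. The drainage digraph.

The *bottleneck* of a path or ray is its largest edge cost. The *escape cost* $p(x)$ is the least bottleneck of a ray starting at $x$. These extrema are attained, since only finitely many costs exceed any positive number. Considering the edges at $x$, and a ray of increasing norm, gives
$$w_{\min}\beta^{|x|}\le p(x)\le w_{\max}\beta^{|x|}.\tag{3.1}$$

The *drainage digraph* $D$ has an arc $x\to y$ whenever $\{x,y\}$ is an edge of cost at most $p(x)$. The nodes reachable from $x$ in $D$, including $x$, are its *descendants*. We call $D$ *merging* if every two nodes have a common descendant.

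**Lemma 3.1.** *For every node $x$ of a stationary instance:*

(a) *$p(x)$ is the least bottleneck of a path from $x$ to a node of norm $|x|+K$ within the annulus $\{y:\big||y|-|x|\big|\le K\}$;*

(b) *every descendant $y$ of $x$ has $p(y)\le p(x)$ and $|y|>|x|-K$;*

(c) *some directed walk from $x$ tends to infinity.*

*Proof.* By (3.1), edges with $\ell(e)\le|x|-K$ cost more than $p(x)$. Edges with $\ell(e)\ge|x|+K$ cost less than every edge at $x$. This proves (a).

If $x\to y$, then $\{x,y\}$ together with an optimal ray from $x$ contains a ray from $y$. Hence $p(y)\le p(x)$, and (b) follows from (3.1).

For (c), follow an optimal ray from $x$ to its first node of smaller escape cost. All earlier nodes have escape cost $p(x)$, so the edges traversed are arcs. Now repeat from that node. ∎

**Proposition 3.2.** *A stationary instance has an MST if and only if $D$ is merging. No MST contains a bi-ray.*

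*Proof.* Let $T$ be an MST. Each $e\in T$ is a cheapest edge in the cut defined by $T-e$ [15, Proposition 6.2]. An infinite cut has no cheapest edge, so one side of this cut is finite. Thus $T$ has no bi-ray. Each node therefore starts a unique ray in $T$, and any two of these rays share a tail.

If $\{x,y\}$ is the first edge of the ray from $x$, then $x$ lies on the finite side of its cut. Every ray of $G$ from $x$ crosses that cut, so $p(x)\ge c(\{x,y\})$. The rays of $T$ are thus directed in $D$, and $D$ is merging.

Conversely, suppose that $D$ is merging. Call $\{x,y\}$ *submerged* if its cost is less than $p(x)$. In that case
$$p(y)\le p(x)\le\max\{c(\{x,y\}),p(y)\},$$
so $p(x)=p(y)$. The components of the spanning subgraph of submerged edges are the *ponds*. A pond $\Pi$ has a common escape cost $p(\Pi)$. It contains no ray of submerged edges, so it is finite. Every edge leaving $\Pi$ costs at least $p(\Pi)$.

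Contract the ponds in $D$ and enumerate them. As in the cofinality argument for rewriting systems [11], build a directed walk in stages. At stage $k$, extend it to a descendant of the $k$-th pond with escape cost at most $1/k$. Erasing loops gives a directed ray that every pond can reach.

Each pond on this ray selects the next arc of the ray. Every other pond selects the first arc of a shortest directed path to the ray. The selected edges, together with an MST of the subgraph induced by each pond, form a spanning tree $T$ of $G$.

Let $e\in T$ lie inside $\Pi$ or be selected by $\Pi$. Then $c(e)\le p(\Pi)$. One side of $T-e$ consists of part or all of $\Pi$, together with whole ponds whose escape costs are at least $p(\Pi)$. An edge leaving this side either leaves one of these ponds or $\Pi$, or crosses the cut of $e$ in the MST of $\Pi$. In each case it costs at least $c(e)$. By the finite cut optimality theorem [1, Theorem 13.1], every finite subtree of $T$ is an MST of the subgraph its nodes induce.

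Now let $T'$ be any spanning tree. Take a finite subtree $T'_1\subset T'$ containing $L_n$, and a finite subtree $T_1\subset T$ containing the nodes of $T'_1$. Extend $T'_1$ to a tree spanning the nodes of $T_1$. No added edge lies in $G_n$, so $c(T_1)\le c(T')+\epsilon_n$. Letting $T_1$ exhaust $T$ and then $n\to\infty$ gives $c(T)\le c(T')$. ∎

The arcs of $D$ are computable by Lemma 3.1(a), so the existence problem belongs to $\Pi^0_2$. Both answers occur already in the plane.

**Example 1.** On $\mathbb Z^2$ with $w\equiv1$, the arcs are exactly the steps that increase the norm. The nodes $(1,0)$ and $(-1,0)$ have no common descendant, so there is no MST. ◁

**Example 2.** Tile $\mathbb Z^2$ by five-node crosses centered at the points $z$ with $z_1+2z_2\equiv0\pmod5$. Let $\beta=1/2$, with $w=1$ inside crosses and $w=4$ between them.

Edges inside the cross at $z$ cost at most $2^{1-|z|}$, and edges leaving it cost at least that much. Hence, for $z_1,z_2\ge0$, one can move in $D$ from this cross to those at $z+(2,-1)$ and $z+(1,2)$. The instance is invariant under quarter turns. From any noncentral cross, the first move and its rotations give a walk that circles the origin forever. This walk meets the directed ray through the crosses at $k(1,2)$, $k\ge0$. Thus $D$ is merging and an MST exists. ◁

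## 4. Undecidability outside the plane.

A *Fractran program* is a finite list of positive fractions. One step multiplies the current positive integer by the first fraction that gives an integer. The program halts if there is no such fraction. Deciding whether a given program halts on all positive integers is $\Pi^0_2$-complete [8, Theorem 2.2].

By Lemma 3.1(b), a computation carried out by $D$ can never move far inward. We first construct a machine that respects this restriction.

### 4.1. Outward automata.

An *outward automaton* has a finite state set $S$ and a modulus $P$. Its *configurations* are the pairs $\alpha=(s,x)$ with $s\in S$ and $x\in(\mathbb Z+\frac12)^d$. Its rule assigns to each triple $(s,\,x\bmod P,\,\sigma)$, where $\sigma\in\{\pm1\}^d$, a state $s'$ and a move $v\in\mathbb Z^d$ such that
$$\sigma\cdot v\ge1.\tag{4.1}$$
Write $\alpha^\sigma=(s',x+v)$. The *successor* of $\alpha$ is $\alpha^+=\alpha^{\operatorname{sgn}x}$. By (4.1), the norm of the position strictly increases along each orbit. The automaton is *merging* if every two orbits meet.

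**Lemma 4.1.** *Given $d\ge2$ and a Fractran program, one can construct an outward automaton that is merging if and only if the program halts on all positive integers.*

*Proof.* Write the fractions in lowest terms, and multiply them all by a large prime that divides no denominator. This does not affect halting, so we may assume that every fraction is at least $10$.

Let $\sigma=\operatorname{sgn}x$, and regard $k_i=|x_i|-\frac12$ as a counter. For $i\ne j$ and $h\ge2$, the move $-\sigma_i\mathbf e_i+h\sigma_j\mathbf e_j$ satisfies (4.1) and adds $h$ to $k_j$. It decrements $k_i$ if $k_i>0$, and otherwise flips the sign of $x_i$. To *drain $i$ into $j$* is to make such moves until that sign flips, which the automaton detects by storing the previous sign. A drain takes $k_i+1$ moves and ends with $k_i=0$.

The *main loop* is as follows.

1. If $k_1=0$ or no denominator divides $k_1$, go to Step 4. Otherwise let $\rho$ be the first fraction applicable to $k_1$.
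2. Drain 1 into 2 with $h=2$.
3. Drain 2 into 1, using $h=\varphi(t)-\varphi(t-1)$ in the $t$-th move. Here $\varphi(t)=2t$ for $t\le4$, and $\varphi(t)=\lfloor\rho(t-3)/2\rfloor$ for $t\ge5$. Return to Step 1.

The increments of $\varphi$ are at least $2$ and eventually periodic, so finitely many states suffice. A pass that starts with $(k_1,k_2)=(n,0)$ reaches $(0,2n+2)$, and then $(\varphi(2n+3),0)=(\rho n,0)$. It therefore performs one Fractran step.

The *final loop* is as follows.

4. While $x_1<0$, move by $\mathbf e_1+2\sigma_2\mathbf e_2$.
5. For $i=2,\dots,d$: while $x_i>0$, move by $2\sigma_1\mathbf e_1-\mathbf e_i$; then, while $x_i<0$, move by $2\sigma_1\mathbf e_1+\mathbf e_i$.
6. Move by $\sigma_1\mathbf e_1$, and repeat until $x_1\equiv\frac12\pmod{4d}$. Return to Step 4.

All moves satisfy (4.1). If $P$ is a common multiple of $4d$ and the denominators, all tests depend only on the state, $x\bmod P$, and $\sigma$. Each of the six steps terminates from every configuration.

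A complete pass through the final loop ends at $(4dm+\frac12,\frac12,\dots,\frac12)$ for some $m\ge1$. Each further pass increases $m$ by exactly one. Hence all orbits that enter the final loop meet.

An orbit that stays in the main loop eventually performs a complete Step 3, and from then on it simulates an infinite run of the program. Conversely, every infinite run gives such an orbit, and this orbit never meets one in the final loop. ∎

### 4.2. Realizing an automaton by costs.

Periodic base costs cannot distinguish between orthants, but discounting can. If a cheaply connected set of nodes has exits at the corners of a cube, its cheapest exit is the one farthest from the root. We build one such set for each configuration.

These sets must interpenetrate, and the next lemma is the only step that fails on $\mathbb Z^2$. A *block* is the set of nodes whose first $d$ coordinates lie in $Nz+[0,N)^d$, for some $z\in\mathbb Z^d$.

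**Lemma 4.2.** *Let $G$ be the double grid or $\mathbb Z^d$ with $d\ge3$, and let $N\ge2$. There is an $N\mathbb Z^d$-periodic coloring of the nodes by $0,\dots,N-1$ such that:*

(i) *in each block, every color class is nonempty and connected;*

(ii) *classes of the same color in blocks that share a face are adjacent;*

(iii) *in each block, every two color classes are adjacent.*

*Proof.* We color the block at the origin. In the double grid, give $(z_1,z_2,0)$ color $z_2$ and $(z_1,z_2,1)$ color $z_1$. Each class consists of a lower row and an upper column, and every row is joined to every column by an edge. All three properties follow.

In $\mathbb Z^d$, give $z$ color $z_2$ if $z_2=\dots=z_d$, and color $z_1$ otherwise. Class $j$ contains all axis-parallel lines through $(j,\dots,j)$, which gives (ii).

Any node of class $j$ off these lines has $z_1=j$, with $z_2,\dots,z_d$ not all equal. Among its coordinates that differ from $j$, choose one closest to $j$ and move it one step toward $j$. This cannot make $z_2,\dots,z_d$ share a value other than $j$, so the color is preserved. Repeating gives (i).

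Finally, $(j,k,\dots,k)$ has color $k$, and changing its second coordinate by one gives a node of color $j$. This proves (iii). ∎

**Proposition 4.3.** *Let $G$ be as in Lemma 4.2. From an outward automaton in dimension $d$, one can construct a stationary instance with three base costs, and a computable spanning forest $F$, such that:*

(a) *an MST exists if and only if $F$ is connected, and this holds if and only if the automaton is merging;*

(b) *if an MST exists, it equals $F$;*

(c) *for every edge $e$ and every $n>\ell(e)+K$, we have $e\in T^n$ if and only if $e\in F$.*

*Proof.* **Cells.** Let $R$ be the largest norm of a move. Replace $P$ by a multiple with $P\ge4R+2$. Apply Lemma 4.2 with $N=|S|P^d$, identifying the colors with the pairs $(s,x\bmod P)$, and put $M=4dN$.

The *cell* $C_\alpha$ of $\alpha=(s,x)$ consists of the nodes of color $(s,x\bmod P)$ whose first $d$ coordinates lie in the box
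$$Mx+[-MP/2,\,MP/2)^d.$$
Each box is a union of blocks, and the boxes of any one color tile space. Thus the cells are finite and connected, and they partition the nodes. Choose a spanning tree of each cell.

**Gates.** Let $\alpha^\sigma=(s',x+v)$. The block with lowest corner $M(x+R\sigma)$ lies in the boxes of both $\alpha$ and $\alpha^\sigma$, because $2RM+N\le MP/2$. Their colors differ, since $0<|v|<P$. Choose an edge $g(\alpha,\sigma)$ in this block that joins the two cells, and call it a *gate*. Make all choices of trees and gates invariant under $MP\mathbb Z^d$. We have
$$\big|\,\ell(g(\alpha,\sigma))-M|x+R\sigma|\,\big|\le dN=M/4.\tag{4.2}$$

We claim that $g_\alpha:=g(\alpha,\operatorname{sgn}x)$ has strictly the largest $\ell$ among the gates that meet $C_\alpha$. For $\sigma=\operatorname{sgn}x$, we have $|x+R\sigma|=|x|+dR$. Changing a sign $\sigma_i$ lowers this by $2\min\{|x_i|,R\}\ge1$. Every remaining gate that meets $C_\alpha$ has the form $g(\gamma,\sigma)$ with $\gamma^\sigma=\alpha$. The position of $\gamma$ is then $x-v$, where $v$ satisfies (4.1), and
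$$|x-v+R\sigma|\le|x|+|R\sigma-v|=|x|+dR-\sigma\cdot v\le|x|+dR-1.$$
The claim follows from (4.2).

**Costs.** Choose an integer $W>\beta^{-dMP}$. Give base cost $1$ to the edges of cell trees, $W$ to gates, and $W^2$ to all other edges. Two edges that meet the same cell have values of $\ell$ within $dMP$ of each other. Among such edges, a smaller base cost therefore means a strictly smaller cost.

It follows that $g_\alpha$ is the unique cheapest edge leaving $C_\alpha$. Likewise, each edge of a cell tree is the unique cheapest edge leaving either of the two parts into which it divides that tree.

**The forest.** Let $F$ consist of the cell trees and the gates $g_\alpha$. Contracting the cells turns $F$ into the graph of the map $\alpha\mapsto\alpha^+$. Hence $F$ is a spanning forest with infinite components, and it is connected exactly when the automaton is merging.

Each edge of $F$ is uniquely cheapest in a cut, so the usual exchange argument places it in every MST. An MST has no bi-ray, and so it cannot contain two disjoint rays. If an MST exists, then $F$ is therefore connected and equal to it.

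Conversely, every ray from a node $y\in C_\alpha$ leaves $C_\alpha$, so $p(y)\ge c(g_\alpha)$. The edges of the cell tree are thus arcs of $D$ in both directions, and $g_\alpha$ is an arc out of $C_\alpha$. If the automaton is merging, then so is $D$, and an MST exists by Proposition 3.2. This proves (a) and (b).

For (c), an edge of $F$ belongs to $T^n$ as soon as it lies in $G_n$, again by the exchange argument. Now let $e\notin F$, and let $y\in C_\alpha$ be either of its ends. Then
$$c(e)>c(g_\alpha)>c(g_{\alpha^+})>\cdots,$$
so the ray of $F$ from $y$ through these gates uses only edges cheaper than $e$. Follow the two rays until they reach norm $\ell(e)+K+1$. Join them through the shell of edges at level $\ell(e)+K$, all of which are cheaper than $e$. For $n>\ell(e)+K$, the ends of $e$ are thus connected in $G_n$ by cheaper edges, and $e\notin T^n$. ∎

### 4.3. The hardness theorem and its consequences.

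**Theorem 4.4.** *Fix a rational $\beta\in(0,1)$. The existence problem is $\Pi^0_2$-complete on $\mathbb Z^2\times\{0,1\}$ and on $\mathbb Z^d$ for every $d\ge3$. Hardness holds for instances with three base costs and at most one MST, in which every edge $e$ locks in by iteration $\ell(e)+K+1$.*

*Proof.* Membership in $\Pi^0_2$ was noted after Proposition 3.2. Hardness follows from [8, Theorem 2.2], Lemma 4.1, and Proposition 4.3. ∎

Since the $3x+1$ conjecture is a $\Pi^0_2$ sentence, we obtain the following illustration.

**Corollary 4.5.** *One can construct a stationary instance on $\mathbb Z^3$, with $\beta=1/2$, that has an MST if and only if the $3x+1$ conjecture is true.*

To address (Q2), let $m(n)$ be the largest $m$ such that the MST connects all of $L_m$ within $G_n$. This function controls the error bound of [15, Proposition 3.4], and the question of its growth is raised there.

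**Corollary 4.6.** *Let $G$ and $\beta$ be as in Theorem 4.4, and let $f:\mathbb N\to\mathbb N$ be computable with $f(n)\to\infty$. Some stationary instance has a unique MST and satisfies $m(n)<f(n)$ for infinitely many $n$.*

*Proof.* Otherwise, an instance from Proposition 4.3 would have an MST exactly when, for all sufficiently large $n$, the set $L_{f(n)}$ lies in one component of $F\cap G_n$. This is a $\Sigma^0_2$ condition, which contradicts $\Pi^0_2$-hardness. ∎

## 5. Decidability in the plane.

In this section $G=\mathbb Z^2$. Ties may give $D$ many routes from a node, and these routes may spiral around the root, as in Example 2. We show that either the whole reachability relation of $D$ has a finite description, or every route to infinity spirals and merging is determined by the rates of expansion.

Recall that Presburger arithmetic, the first-order theory of the integers with addition and order, is decidable. We use the following result.

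**Two-counter theorem** ([9]; see also [12, Section 2]). *Consider a nondeterministic finite-state machine with two nonnegative integer counters. Each transition either adds a fixed integer vector, provided the counters stay nonnegative, or tests the first counter for zero. The reachability relation between configurations is definable in Presburger arithmetic, and a defining formula can be computed.*

### 5.1. Some preliminaries.

Let $u_0,\dots,u_3$ be the lattice unit vectors in counterclockwise order, with $u_0=(1,0)$ and indices taken modulo 4. The letters $R$ and $P$ now have a new meaning.

**Lemma 5.1.** *One can compute positive integers $R$ and $P$ such that, whenever $x\cdot u_j>R$, the arcs of $D$ leaving $x+Pu_j$ are the translates of those leaving $x$.*

*Proof.* See Appendix A. ∎

Define the *half-planes*, *quadrants*, and *strips* by
$$H_j=\{x:x\cdot u_j>R\},\qquad Q_j=H_j\cap H_{j+1},\qquad A_j=H_j\setminus(Q_{j-1}\cup Q_j).$$
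The quadrants and strips cover all but finitely many nodes.

Walks are directed in $D$ unless we say otherwise. A node or walk is *far* if its norms exceed a sufficiently large constant depending on the instance. By Lemma 3.1(b), a walk is far if it starts far enough out. Constants in $O(1)$ depend only on the instance, except where noted.

When discussing one quadrant, we rotate it to $Q_0$. The arcs leaving its nodes are periodic, so they project to a finite digraph on the torus $(\mathbb Z/P\mathbb Z)^2$, with arcs labeled by displacements. A *drift* of the quadrant is a nonzero total displacement of a simple directed cycle of this digraph. We need three facts.

- **(D1)** The displacement of a walk in the quadrant is a sum of drifts, of cycles that its projection visits, plus a vector of norm less than $P^2$. To see this, erase cycles from the projection.
- **(D2)** Every drift satisfies $v_1+v_2\ge0$. Otherwise, repeating its cycle deep in the quadrant would violate Lemma 3.1(b).
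- **(D3)** Two cycles with nonparallel drifts share a node. Their periodic lifts to $\mathbb Z^2$ stay within bounded distance of two nonparallel lines, so they meet by planarity.

An *excursion* is a walk that leaves a strip, moves within a quadrant, and stops on first reaching a strip. It is a *crossing* if the two strips differ. The *winding* of a walk is its total change of argument about the origin. For a far walk, the net number of counterclockwise crossings of any given quadrant is the winding divided by $2\pi$, up to $O(1)$.

A quadrant is *flat* if all its drifts satisfy $v_1+v_2=0$. By (D1), its excursions change the norm by at most a computable constant. A quadrant that is not flat is *open* if it contains a directed ray, and *one-way* otherwise.

**Lemma 5.2.** *In a one-way quadrant, either all drifts satisfy $v_1<0<v_2$, or all satisfy $v_2<0<v_1$. Consequently, all its far crossings have the same direction, and its excursions that are not crossings have displacement $O(1)$.*

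*Proof.* A drift with nonnegative coordinates would give a ray in the quadrant. By (D2), every drift therefore has one of the two sign patterns.

Suppose that $v$ has the first pattern and $v'$ the second. Since the quadrant is not flat, we can choose them so that one has a positive coordinate sum. By (D2) they are not parallel, so by (D3) their cycles can be concatenated. The combination $(v'_1-v'_2)v+(v_2-v_1)v'$ is a positive multiple of $(1,1)$. Repeating it gives a ray in the quadrant, a contradiction.

The remaining assertions follow from (D1). ∎

A *transit* is a crossing of a quadrant that is not flat. Let $\Lambda(x)$ be the set of nodes reachable from $x$ by a walk that contains no transit.

**Lemma 5.3.** (a) *One can compute $r_0$ and a Presburger formula that defines the relation $y\in\Lambda(x)$ for $|x|\ge r_0$.*

(b) *If $\Lambda(x)$ is finite for all $|x|\ge r_0$, then every far transit-free walk between strip nodes changes the norm by $O(1)$.*

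*Proof.* Write $(j,a,b)$ for the node $au_j+bu_{j+1}$ of $H_j$.

Walks within a quadrant are runs of a two-counter machine without tests. Hence the set of endpoint pairs of its crossings is effectively Presburger. For a crossing of a flat quadrant from $(j,a,b)$ to $(j',a',b')$, the tuple $(j,b,j',b',a'-a)$ takes finitely many values. For each value, the admissible $a$ form a Presburger set, which is effectively eventually periodic. So we can compute $a_0$ and a multiple $P'$ of $P$ such that, for $a\ge a_0$, the flat crossings available at $(j,a,b)$ depend only on $(j,b,a\bmod P')$.

Now build a machine with tested counter $|b|$ and untested counter $a-R-1$. Its state stores $j$, the sign of $b$, and the residues of $a$ and $b$ modulo $P'$. Using zero tests it can read $\min\{|b|,R+1\}$, so by Lemma 5.1 it knows the arcs at the current node. It may follow an arc within $H_j$. It may also take a flat crossing if $a\ge a_0$, a condition that it checks by subtracting a constant and adding it back.

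Sufficiently far out, a walk without crossings visits at most one strip, and so stays in one half-plane. Beyond a computable norm $r_0>2R+K+2$, the runs of the machine therefore describe exactly the transit-free walks. The two-counter theorem gives (a).

For (b), note that no quadrant is open. By Lemma 5.2, the coordinate $a$ changes by $O(1)$ between consecutive strip visits of the walk. Suppose the walk returned to the same class $(j,b,a\bmod P')$ with a larger $a$. The machine could then repeat that part of the run forever, making some $\Lambda(x)$ infinite.

Thus the running maximum of $a$ over strip visits increases only at first visits to the finitely many classes. This bounds the increase in norm, and Lemma 3.1(b) bounds the decrease. ∎

**Lemma 5.4.** *Let $\Gamma$ be a lattice walk, not necessarily directed, that leaves the origin, never returns to it, and tends to infinity. Let $\Theta(r)$ be the length of the range of its argument up to its first node of norm $r$. Every walk with norms in $(0,r)$ and absolute winding greater than $\Theta(r)+2\pi$ meets $\Gamma$.*

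*Proof.* Lift to the universal cover of the punctured plane, using argument and norm as coordinates. The lifts of the initial part of $\Gamma$ run from norm $0$ to norm $r$. They lie in bands of width $\Theta(r)$ that repeat with period $2\pi$. The lift of the other walk traverses one of these bands from side to side, so it meets the lift of $\Gamma$ there. ∎

### 5.2. When escape without transits is possible.

**Proposition 5.5.** *Suppose that $\Lambda(x_0)$ is infinite for some $|x_0|\ge r_0$. Then every descendant of a far node can be reached from it with $O(1)$ transits.*

*Proof.* We may assume that some quadrant is not flat. Apply König's lemma to pairs consisting of a node and the last strip visited. This gives a transit-free walk $\Gamma_0$ that tends to infinity. It never crosses a quadrant that is not flat, so its argument is bounded. Also choose a directed ray in each open quadrant. This gives at most five transit-free walks $\Gamma_i$.

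Suppose that $y$ and $z$ are far nodes of one $\Gamma_i$ and that $z$ is a descendant of $y$. We claim that $z$ can be reached from $y$ with $O(1)$ transits. If $z$ occurs after $y$ on $\Gamma_i$, follow $\Gamma_i$. Otherwise, $y$ is also a descendant of $z$. By Lemma 3.1(b), a shortest walk from $y$ to $z$ then has all its norms within $K$ of $|y|$. Each of its transits contains its own node on the diagonals $|x_1|=|x_2|$, and there are $O(1)$ such nodes at these norms. This proves the claim.

Now take a walk from a far node to a given descendant with the fewest transits. By the claim, the part between its first and last visits to any $\Gamma_i$ contains $O(1)$ transits, since splicing in a replacement creates at most two more. Deleting these parts leaves at most six pieces, each avoiding every $\Gamma_i$.

Such a piece cannot cross an open quadrant, because a far crossing meets the ray chosen there. Apply Lemma 5.4 to $\Gamma_0$, preceded by a fixed lattice path from the origin. It shows that each piece has bounded winding. Each piece therefore crosses the one-way quadrants $O(1)$ times. ∎

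### 5.3. When every escape spirals.

**Proposition 5.6.** *Suppose that $\Lambda(x)$ is finite for all $|x|\ge r_0$. Then $D$ is merging if and only if some quadrant has two nonparallel drifts.*

*Proof.* No quadrant is open, and every walk that tends to infinity has infinitely many transits. Such walks exist by Lemma 3.1(c). Each of them crosses some one-way quadrant infinitely often, so its winding is unbounded. Hence all one-way quadrants have the same direction, which we may take to be counterclockwise.

A far walk transits the one-way quadrants in cyclic order. By Lemma 5.3(b), its norm changes by $O(1)$ between consecutive transits. For a drift $v$ of a one-way quadrant $Q$, rotated to $Q_0$, put
$$\lambda(v)=v_2/|v_1|\ge1.$$
If all drifts of $Q$ are parallel, their common factor $\lambda(v)$ exceeds $1$. By (D1), *every* transit of $Q$ from a node $z$ then ends at norm
$$\lambda(v)|z|+O(1).\tag{5.1}$$

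Suppose instead that $Q$ has two nonparallel drifts. We claim that if a far transit of $Q$ starts at $z$, then for each drift $v$, *some* transit from $z$ satisfies (5.1). By (D3), all cycles with nonzero displacement lie in one strong component of the torus digraph.

Consider the given transit between its first visits to the heights $x_2=R+4P^2$ and $x_2=R+5P^2$. By (D1) and Lemma 5.2, this part stays above height $R+3P^2$ and within distance $O(1)$ of $z$. It also visits a node that projects onto a cycle with nonzero displacement. From that node, move in fewer than $P^2$ steps to a cycle with drift $v$, and repeat this cycle until reaching $A_1$. The resulting walk does not return to $A_0$, and it satisfies (5.1). This proves the claim.

**Nonparallel drifts imply merging.** Let $Q$ have two nonparallel drifts. Then $Q$ is not flat, and the two drifts have different factors. Fix one drift in each other one-way quadrant. Multiplying the factors around a full turn gives two numbers $\lambda>\mu\ge1$.

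Let $x$ and $y$ be any nodes. Constants in this part of the proof may depend on them. Starting at a sufficiently far descendant of $x$, build a walk that always uses the factors making up $\lambda$. After each transit, continue along any walk to infinity until its next transit is about to begin. The norms after successive turns satisfy $\rho_{k+1}=\lambda\rho_k+O(1)$, so $\rho_k\ge\lambda^k$ if the start is far enough out. Precede this walk by a lattice path from the origin, and call the result $\Gamma$. Then
$$\Theta(r)\le2\pi\log_\lambda r+O(1).$$

Now start at a descendant of $y$ so far out that no walk from it meets the added path, and use the factors making up $\mu$. During its first $k$ turns, this walk has norm $O(k\mu^k)$ and accumulates winding $2\pi k-O(1)$. Since $\mu<\lambda$, Lemma 5.4 shows that it meets $\Gamma$ for large $k$. The meeting point is a common descendant of $x$ and $y$.

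**Parallel drifts prevent merging.** Suppose that no quadrant has nonparallel drifts. Let $\lambda>1$ be the product of the factors of the one-way quadrants, and rotate so that $Q_0$ is one of them.

Take any walk from $(n,0)$ to infinity, with $n$ large. Let $\rho_0,\rho_1,\dots$ be the norms at which its transits of $Q_0$ begin. Its first transit crosses $Q_0$, so $\rho_0=n+O(1)$. By (5.1), $\rho_{k+1}=\lambda\rho_k+O(1)$. Therefore
$$\lim_{k\to\infty}\lambda^{-k}\rho_k=n+O(1),$$
uniformly over the choice of walk.

If $(n,0)$ and $(n',0)$ have a common descendant, they start two such walks with a common tail. The ratio of the two limits is then an integer power of $\lambda$. For $n'=\lfloor n\sqrt\lambda\rfloor$ and large $n$, this ratio lies strictly between $1$ and $\lambda$. Hence $D$ is not merging. ∎

### 5.4. The decision procedure.

**Theorem 5.7.** *There is an algorithm that, given a rational $\beta\in(0,1)$ and a stationary instance on $\mathbb Z^2$, decides whether an MST exists.*

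*Proof.* By Proposition 3.2, it suffices to decide whether $D$ is merging. Compute $R$, $P$, the drifts, and the formula of Lemma 5.3. Decide the Presburger sentence asserting that $\Lambda(x)$ is unbounded for some $|x|\ge r_0$.

If the sentence is false, answer by inspecting the drifts, as in Proposition 5.6.

If it is true, let $\Lambda^k$ be the $k$-fold composition of the relation $\Lambda$. Search over pairs $r\ge r_0+K$ and $k\ge1$ until
$$\Lambda^{k+1}(x)=\Lambda^k(x)\quad\text{for all }|x|\ge r.$$
Each test is a Presburger sentence. A walk with $t$ transits splits into $t+1$ transit-free walks, so the search ends by Proposition 5.5.

For the pair found, $\Lambda^k(x)$ is closed under arcs, so it is the set of all descendants of $x$ whenever $|x|\ge r$. Every node has a descendant of norm at least $r$. Thus $D$ is merging exactly when $\Lambda^k(x)\cap\Lambda^k(y)\ne\emptyset$ for all $|x|,|y|\ge r$. This is again a Presburger sentence. ∎

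## 6. Conclusion.

For periodic integer base costs and a rational discount factor, the existence of an MST on $\mathbb Z^d$ is decidable exactly when $d\le2$, the case $d=1$ being trivial. It is also undecidable on a plane grid with two levels. Undecidability persists when there is at most one MST and the layered greedy algorithm certifies each edge after a known delay.

Two questions remain open. We have given no bound on the running time of the planar algorithm, and we do not know the exact complexity of that case. We also do not know whether two base costs suffice for undecidability.

## Appendix A. Proof of Lemma 5.1.

The conclusion persists when $R$ is increased or $P$ is replaced by a multiple. It therefore suffices to treat each direction separately, and we take $u_0=(1,0)$.

Let $n=|x|$. On the annulus of Lemma 3.1(a), rescale the costs to $w(e)\beta^{\ell(e)-n}$. These take finitely many values, independently of $n$, and they determine $\beta^{-n}p(x)$.

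Suppose that $x_1>kP_0+K$. The part of the annulus with $|y_1|\le kP_0$ then consists of four *chains*, one for each choice of signs of $y_1$ and $y_2$. Each chain consists of $k$ *segments*, given by $iP_0\le|y_1|\le(i+1)P_0$ for $0\le i<k$. Consecutive segments share a column of $2K+1$ nodes. The segments of a chain are translates of one another with identical rescaled costs. Their type is determined by the two signs and by $n\bmod P_0$.

The *summary* of a chain records the least bottlenecks, within the chain, between any two nodes of its end columns, and from each of these nodes to norm $n+K$. The chain affects $\beta^{-n}p(x)$ only through its summary.

There are finitely many possible summaries. For each segment type, the summary for $k+1$ segments is a computable function of the summary for $k$ segments. We can therefore compute $k,h\ge1$ such that, for every type, chains of $k$ and $k+h$ segments have the same summary.

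Put $R=kP_0+K$ and $P=hP_0$, and let $x_1>R$. The rescaled annulus of $x+(P,0)$ arises from that of $x$ by lengthening each chain by $h$ segments and translating the remaining right and left parts by $(P,0)$ and $(-P,0)$. The two nodes therefore have the same rescaled escape cost. Their incident edges have the same rescaled costs as well, so their outgoing arcs correspond. ∎

## REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] E. Asarin, O. Maler, and A. Pnueli, *Reachability analysis of dynamical systems having piecewise-constant derivatives*, Theoretical Computer Science, 138 (1995), pp. 35–65.

[3] E. Asarin, G. Schneider, and S. Yovine, *Algorithmic analysis of polygonal hybrid systems, part I: Reachability*, Theoretical Computer Science, 379 (2007), pp. 231–265.

[4] J. van den Berg, A. A. Járai, and B. Vágvölgyi, *The size of a pond in 2D invasion percolation*, Electronic Communications in Probability, 12 (2007), pp. 411–420.

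[5] S. A. Burr, *Some undecidable problems involving the edge-coloring and vertex-coloring of graphs*, Discrete Mathematics, 50 (1984), pp. 171–177.

[6] E. Cohen and N. Megiddo, *Recognizing properties of periodic graphs*, in Applied Geometry and Discrete Mathematics, DIMACS Series 4, AMS, 1991, pp. 135–146.

[7] J. H. Conway, *FRACTRAN: A simple universal programming language for arithmetic*, in Open Problems in Communication and Computation, Springer, 1987, pp. 4–26.

[8] J. Endrullis, C. Grabmayer, and D. Hendriks, *Complexity of Fractran and productivity*, in Automated Deduction (CADE-22), 2009; arXiv:0903.4366.

[9] A. Finkel, J. Leroux, and G. Sutre, *Reachability for two-counter machines with one test and one reset*, in Proceedings of FSTTCS, 2018.

[10] A. O. Ivanov and A. A. Tuzhilin, *Minimal spanning trees on infinite sets*, arXiv:1403.3831, 2014.

[11] J. W. Klop, *Combinatory Reduction Systems*, Mathematical Centre Tracts 127, Amsterdam, 1980.

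[12] J. Leroux and G. Sutre, *Reachability in two-dimensional vector addition systems with states: One test is for free*, in Proceedings of CONCUR, 2020; arXiv:2007.09096.

[13] R. Lyons, Y. Peres, and O. Schramm, *Minimal spanning forests*, The Annals of Probability, 34 (2006), pp. 1665–1692.

[14] J. B. Orlin, *Some problems on dynamic/periodic graphs*, in Progress in Combinatorial Optimization, Academic Press, 1984, pp. 273–293.

[15] C. T. Ryan, R. L. Smith, and M. A. Epelman, *Minimum spanning trees in infinite graphs: Theory and algorithms*, SIAM Journal on Discrete Mathematics, 38 (2024).

[16] Z. Shi, V. Sidoravicius, H. Song, L. Wang, and K. Xiang, *Uniform spanning forests associated with biased random walks on Euclidean lattices*, arXiv:1805.01615, 2018.
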